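# Learning Moore Machines from Few Input-Output Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive learner identifies a machine as soon as its training set contains a characteristic sample. For Moore machines with $n$ states and $k$ inputs, Giantamidis and Tripakis proved this for samples of $O(kn^2)$ traces, each recorded from the initial state. We show that one trace of length $kn^{2+o(1)}$ identifies a strongly connected machine up to its initial state. The trace may occur anywhere inside the training data. An arbitrary machine with $r$ transient states is identified exactly from $O((kr+1)\log n)$ traces of total length $kn^{2+o(1)}$. Both learners are deterministic, run in polynomial time and need no bound on $n$, and the samples are computable in deterministic polynomial time. We prove that the number of traces is optimal up to a constant factor, and the length up to a factor $n^{o(1)}$. Without a time restriction, the optimal length of a single trace is $\Theta(kn^2\log n)$ for a fixed output alphabet.

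## 1 Introduction

Recorded behavior is often the only available description of a controller, a circuit or a protocol. Passive automata learning turns such recordings into a state machine. Its standard guarantee is that every target has a small *characteristic sample*: once the data include this sample, the learner returns the target, whatever other correct data are present.

Giantamidis and Tripakis [7] proved such a guarantee for their algorithm MooreMI. For a minimal Moore machine with $n$ states and $k$ inputs, their sample has $O(kn^2)$ traces and total length $O(kn^4)$. Moore's bound on distinguishing words [13] lowers the latter estimate to $O(kn^3)$.

Every one of these traces starts in the initial state, so every one costs a reset of the system. Resets may be expensive or impossible, and a log may consist of one long run. In this paper we determine how many traces a learner needs and, almost exactly, how long they must be.

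Our contributions are as follows.

1. We give a polynomial-time learner, OneTrace, for which every strongly connected machine has a *characteristic trace* of length $kn^{2+o(1)}$. If this trace occurs anywhere in the data, the learner recovers the machine up to its initial state (Theorem 3).
2. We give a polynomial-time learner, FewTraces, for all Moore machines. A machine with $r$ transient states has a characteristic sample of $O((kr+1)\log n)$ traces and total length $kn^{2+o(1)}$. For strongly connected machines, $1+\log_2 n$ traces suffice (Theorem 4).
3. We prove that, for $k\ge2$, every learner needs $\Omega((kr+1)\log n)$ traces and total length $\Omega(kn^2\log n)$ in the worst case (Theorem 1). A single trace attains the length bound if running time is unrestricted (Theorem 6). For polynomial-time learners a gap of $n^{o(1)}$ in length remains.
4. We obtain identification in the limit from a single infinite run (Theorem 5).

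## 2 Related Work

In passive learning, polynomial characteristic samples go back to Gold [8] and to the RPNI algorithm [14], on which MooreMI is based. We use the learner-dependent definition of de la Higuera [4] and of Goldman and Mathias [9]. Characteristic samples can also be obtained by simulating an active learner on the data [9, 2], with one example per query. The standard constructions of both kinds give $O(kn^2)$ words of total length $O(kn^3)$, and we know of no better published bound for polynomial-time learners. Majority prediction [1] gives samples of small cardinality for very general classes (see [3]), but not an efficient learner.

The closest work on single traces concerns *checking sequences*, which separate a machine from all others with at most $n$ states. Yannakakis and Lee [19] construct checking sequences of length $O(kn^4\log n)$ by a randomized algorithm, and length $\Omega(kn^3)$ is sometimes necessary [18]. Petrenko et al. [15] infer a machine from such a sequence by SAT solving. Finding a smallest machine consistent with one trace is NP-hard in general [5]. A characteristic trace need not refute all small machines, which is why ours can be shorter than the lower bound for checking sequences. Freund et al. [6] learn from a random walk without resets, with a prediction guarantee for randomly labeled automata.

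In active learning, Rivest and Schapire [16] learn without resets in randomized polynomial time. They keep a tentative homing sequence and extend it whenever two visits with the same homing outcome behave differently. Our *locator* is an adaptive form of their idea. What we add is a balancing rule under which locating costs $n^{1+o(1)}$ symbols, and a single hypothesis shared by all outcomes.

We also use several known tools: discrimination trees [11], binary search in a counterexample [16], charging a learner only for its wrong predictions [1, 10], and the heavy-light analysis of preferred children [17]. The averaging argument in our lower bounds is that of Kirkpatrick, Simon and Zilles [12].

## 3 Preliminaries

### 3.1 Moore machines

A *Moore machine* is a tuple $M=(I,O,Q,q_0,\delta,\lambda)$ with total functions $\delta:Q\times I\to Q$ and $\lambda:Q\to O$. The alphabets are finite and ordered, and $k=|I|$. Words are ordered first by length and then lexicographically. We write $qw$ for the state reached from $q$ on the word $w$, and $M(w)$ for $q_0w$.

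States $q,q'$ are *equivalent* if $\lambda(qw)=\lambda(q'w)$ for all $w$. We use Moore's bound [13]: if the states of a machine, possibly a disjoint union, form at most $m$ equivalence classes, then any two inequivalent states differ on a word of length less than $m$.

The target $M$ is always *minimal*: all its states are reachable and no two are equivalent. By $M_q$ we denote the part of $M$ reachable from $q$, with initial state $q$. A state $q$ is *recurrent* if it is reachable from every state of $M_q$, and *transient* otherwise. Thus $M$ is strongly connected exactly when it has no transient state.

Throughout, $n\ge4$ is an upper bound on $|Q|$, unknown to the learner. Logarithms are binary. Every factor $n^{o(1)}$ stands for $2^{O(\sqrt{\log n\log\log n})}$ with an absolute constant.

### 3.2 Traces and fragments

The *trace from $q$* on input $a_1\cdots a_m$ consists of this word and the outputs $\lambda(q),\lambda(qa_1),\dots,\lambda(qa_1\cdots a_m)$. Its *length* is $m$. A *trace of $M$* is a trace from $q_0$, and a *fragment of $M$* is a trace from any state. One fragment *occurs in* another if it is a contiguous part of it, in both inputs and outputs.

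A set of traces of $M$ is stored as a *prefix tree*. Its nodes are the prefixes of the input words, labeled with the corresponding outputs.

### 3.3 Discrimination trees

In a *discrimination tree*, each internal node $x$ carries a word $v_x$, and the edges to its children carry distinct outputs. The root carries the empty word $\epsilon$. One child of each internal node is *preferred*.

For a node $x$, let $\Gamma(x)$ list the pairs $(v_{x'},y)$ along the path from the root to $x$, where $x'$ is a proper ancestor of $x$ and $y$ labels the edge taken from $x'$. Put
$$Q_x=\{q\in Q:\lambda(qv)=y\text{ for all }(v,y)\in\Gamma(x)\}.$$
The sets $Q_C$ of distinct leaves $C$ are disjoint. The *output* of a leaf is the label of the first edge on its path.

Our trees only grow, and tokens move down in them. An *event at $x$* moves a token from $x$, or from an ancestor of $x$, to a child of $x$. It is a *switch* if it is the first event at $x$, or if the previous event at $x$ used a different child.

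**Lemma 1.** *If there are $P$ tokens, and the final tree has at most $n$ leaves and at most $n$ internal nodes, then there are at most $2P\log n+n$ switches.*

*Proof.* At each internal node of the final tree, call one child with the most leaves below it heavy, and the others light. A downward path contains at most $\log n$ light nodes. Hence at most $P\log n$ events move a token to a light child. A switch that is not the first event at its node either is such an event or directly follows one at that node. ∎

## 4 Characteristic samples

### 4.1 Characteristic samples and characteristic traces

A *learner* maps finite training sets to Moore machines.

**Definition 1.** Fix a learner and a minimal machine $M$.

- A finite set $T$ of traces of $M$ is a *characteristic sample* if the learner returns a machine isomorphic to $M$ on every finite set of traces of $M$ in which each member of $T$ appears as a prefix.
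- For strongly connected $M$, a fragment $\tau$ is a *characteristic trace* if the learner returns a machine isomorphic to some $M_q$ on every finite set of fragments of $M$ in one of which $\tau$ occurs.

The samples of [7] are characteristic for MooreMI in this sense, but they never consist of few traces. They must cover all one-letter extensions of the least access words of the states. Of these extensions, $(k-1)|Q|+1$ are not themselves least access words, and none of those is a prefix of another. Our learners use different samples.

### 4.2 Lower bounds on their size

**Theorem 1 (Lower bounds).** *Let $k\ge2$, $|O|\ge2$, $n\ge16$ and $h=\lfloor\log n\rfloor-3$. Fix any learner.*

*(a) For $0\le r\le n/2$, some minimal machine with at most $n$ states, at most $r$ of them transient, has no characteristic sample with fewer than $\frac12((k-1)r+1)h$ traces.*

*(b) Some strongly connected minimal machine with at most $n$ states has no characteristic sample of total length less than $\frac14(k-1)h\lfloor n/2\rfloor^2$. The same statement holds for characteristic traces, with the bound reduced by $n$.*

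*Proof.* Fix an input $a$. Take states $g_z$ for $z\in\{0,1\}^h$, and two states $e_0,e_1$. In $g_z$, the input $a$ rotates $z$ by one place, and any other input leads to $e_{z_1}$. The state $e_1$ outputs 1, and all other states output 0.

Add a chain $p_0,\dots,p_{t-1}$ joined by $a$-transitions, with $p_0$ initial. Call the other $(k-1)t+1$ transitions from chain states *exits*. Each exit leads to a freely chosen $g_z$. If $t=0$, the choice of the initial state $g_z$ counts as the only exit. The choices form a string $\beta$ of $((k-1)t+1)h$ bits.

For (a), take $t=r$. Let all inputs lead from $e_0,e_1$ to the root of a binary tree of $2^h-1$ new states. This tree branches on "$a$ or not $a$" and ends in the states $g_z$. All states off the chain are then recurrent.

For (b), take $t=\lfloor n/2\rfloor$, and let all inputs lead from $e_0,e_1$ to $p_0$. The reachable part is then strongly connected.

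In both cases there are at most $n$ states. Let $M_\beta$ be the minimized machine. It has at most $r$ transient states in (a) and is strongly connected in (b).

An input word *reads* a bit of $\beta$ if it takes the corresponding exit, rotates that bit to the front, and then moves to $e_0$ or $e_1$. Which bits a word reads does not depend on $\beta$.

Let $\beta,\beta'$ differ in just one bit. The two machines give different traces exactly on the words that read this bit, so they are not isomorphic. In (b) they are not even isomorphic up to the initial state. Indeed, at least one of them has a state with output 1, and in each of them every successor of such a state is the initial state.

Suppose every $M_\beta$ has a characteristic sample $T_\beta$. One of $T_\beta,T_{\beta'}$ must read the differing bit, since otherwise their union would be a training set for both machines. So for uniformly random $\beta$, each bit is read by $T_\beta$ with probability at least $1/2$.

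In (a), a trace reads at most one bit, and the bound follows by taking expectations. In (b), a trace splits into excursions from $p_0$. Each excursion reads at most one bit, and reading a bit of an exit at $p_i$ takes more than $i$ symbols. The expected total length is therefore at least
$$\tfrac12(k-1)h\sum_{i<t}(i+1)\ge\tfrac14(k-1)ht^2.$$

For characteristic traces, prepend fewer than $n$ inputs to obtain a trace from the initial state, and let $T_\beta$ consist of this trace. The same argument applies. ∎

With $r=0$, part (a) shows that one trace cannot in general determine the initial state. The exception made for it in Definition 1 is thus necessary.

## 5 Learning Moore machines from few traces

### 5.1 Problem definition

The learner receives $I$, $O$ and a nonempty finite training set $R$. In the *trace problem*, the members of $R$ agree on common input prefixes, and all of them must be traces of the returned machine. In the *fragment problem*, all of them must be fragments of the returned machine. We call these requirements *consistency*.

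We seek consistent polynomial-time learners whose characteristic samples, or characteristic traces, approach the bounds of Theorem 1.

### 5.2 Algorithms

#### Strategies and replay

Both learners simulate a deterministic interactive *strategy*. A strategy plays against $M$, which is in a current state $s$ hidden from the strategy.

The strategy makes *claims*. A claim consists of a complete deterministic transition graph $G$ over $I$ with an initial vertex, and a finite list $\Gamma(C)$ of pairs $(v,y)\in I^*\times O$ for each vertex $C$. It stands for the sequence of assertions
$$\lambda(suv)=y\qquad\bigl(u\in I^*,\ (v,y)\in\Gamma(G(u))\bigr),$$
ordered first by $u$ and then by position in the list.

- If all assertions are true, the reply is OK and **the state does not change**.
- Otherwise the claim is a *mistake*. The reply names the first false assertion and gives the true value $\lambda(suv)$. The current state becomes $suv$, and we say that the word $uv$ is *spent*.

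A *guess* $(w,y)$ is a claim with the single assertion $\lambda(sw)=y$. Either reply reveals $\lambda(sw)$. To *claim a machine* $H$ is to assert, for every $u$, that $\lambda(su)$ is the output of $H(u)$.

A strategy may also execute $\mathrm{restart}(u)$, which sets the current state to $q_0u$. The *sample of a play* has one trace for each $\mathrm{restart}(u)$ that is followed by a mistake before the next restart. The input of this trace is $u$ followed by the words spent up to the next restart. Correct claims add nothing to the sample.

To *replay* a strategy on a prefix tree, we keep a position $z\in I^*$, initially $\epsilon$. An assertion is *visibly false* if $zuv$ is a node whose label differs from $y$. We answer a claim with the first visibly false assertion and move to $zuv$, or we answer OK if there is none. The instruction $\mathrm{restart}(u)$ sets $z=u$. A replay is abandoned if it meets an undefined instruction or exceeds a polynomial number of steps, fixed in §5.4.

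#### The locator

A mistake leaves the strategy in an unknown state. The *locator* recognizes, tentatively, situations that have been met before. It is a growing tree, initially empty, with integer parameters $B\ge2$ and $L$. Each node has a *level*, and the root has level $L$.

A new node is an *anchor* and has no children. An anchor $x$ may later be converted into a *test* with a word $w_x$. For each output $y$, a test of level $\ell$ has a *branch* consisting of three initially empty subtrees $U_y,V_y,W_y$. The roots of $U_y$ and $W_y$ have level $\ell$, and the root of $V_y$ has level $\ell-1$.

A branch is *full* if $\ell=0$ or if it has at least $B^\ell$ nodes. The *leader* of a test is the output whose branch became full first. While no branch is full, the leader is the output with the largest $V_y$. Ties go to the least output.

A *descent* starts at the root. At a test $x$, it guesses $(w_x,\text{leader})$ and learns the true value $y$. It then enters

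- $U_y$ if the guess was correct;
- $V_y$ if the guess was wrong and branch $y$ is not full;
- $W_y$ if the guess was wrong and branch $y$ is full.

Entering an empty tree creates its root. The descent stops at the first anchor, so it creates at most one node.

For the analysis, let $S_x$ be the set of states that have been current on arrival at $x$. Converting $x$ with a word $w$ is *legal* if $\lambda(qw)$ takes at least two values on $S_x$.

#### The Walk procedure

Walk uses no restarts, and it keeps its data from one call to the next. It maintains a locator with $B=j^j$ and $L=j$, where initially $j=2$.

It also maintains a discrimination tree $D$. At first $D$ has a root and one leaf, whose output is the current output, found by one guess. Each anchor $\alpha$ has a pointer $p(\alpha)$ into $D$. Each leaf $C$ of $D$ has a pointer $p(C,a)$ into $D$ for every input $a$. New pointers point to the root. Let $\mathrm{leaf}(x)$ be the leaf reached from $x$ by following preferred children.

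Walk repeats the following *round*.

1. If the locator has at least $B^L$ nodes, increase $j$ by one and start an empty locator. Descend to an anchor $\alpha$.
2. Let $H$ be the machine on the leaves of $D$ with initial state $\mathrm{leaf}(p(\alpha))$, in which input $a$ leads from $C$ to $\mathrm{leaf}(p(C,a))$. Make the claim with graph $H$ and the lists $\Gamma(C)$ of §3.3. It asserts that $su\in Q_{H(u)}$ for all $u$. If the reply is OK, return the reachable part of $H$.
3. Otherwise the reply gives a word $u$, a node $x$ on the path to $H(u)$, and the true value $y=\lambda(suv_x)$. The *responsible pointer* is $p(\alpha)$ if $u=\epsilon$, and $p(C,a)$ if $u=u'a$ and $C=H(u')$. It points to a node on the same path. There are three cases.
   - **(a)** The node $x$ is at or below the responsible pointer. Create the $y$-child of $x$ as a leaf if it is missing. Make this child preferred, and move the pointer to it.
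   - **(b)** The node $x$ is strictly above the pointer, and $u=\epsilon$. Convert $\alpha$ into a test with word $v_x$.
   - **(c)** The node $x$ is strictly above the pointer, and $u=u'a$. Make $C$ internal with word $av_x$, and discard its pointers. Give it two leaves, for the asserted value and for $y$, and prefer the latter.

#### The OneTrace algorithm

Order the possible replies to a claim as follows. OK is least. A mistake at an earlier assertion is greater than one at a later assertion. Mistakes at the same assertion are ordered by their true values. A *transcript* is the sequence of replies in a completed play, and transcripts are compared at their first difference.

OneTrace replays one call of Walk, with fresh data, from every position of every fragment in $R$. The rest of that fragment serves as the prefix tree. It selects a completed replay with the greatest transcript and returns its result, if that is consistent with $R$. In all other cases it returns the disjoint union of the fragments, viewed as paths and completed with self-loops.

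#### The FewTraces algorithm

The following subroutine decides whether $q_0u$ is recurrent, and if so learns $M_{q_0u}$.

**Resolve$(u)$.**

1. Execute $\mathrm{restart}(u)$ and call Walk. Let $X$ be the set of recurrent states of the returned machine $H$.
2. While $|X|>1$, take the least word $w$ on which two states of $X$ differ. Execute $\mathrm{restart}(u)$ and guess the output on $w$ that is most frequent in $X$. Delete from $X$ the states that disagree with the true value.
3. If $X=\{q\}$, execute $\mathrm{restart}(u)$, claim $H_q$, and return $H_q$ if the reply is OK. In all other cases return "transient".

The strategy **Build** first calls Resolve$(\epsilon)$, and stops with its result if that is a machine. Otherwise it learns the transient states with a second discrimination tree $E$. Each leaf $C$ of $E$ carries an *access word* $u_C$.

To *ask* $w$ means to execute $\mathrm{restart}(\epsilon)$ and guess an output for $w$, the least one unless stated otherwise. Build asks $\epsilon$, starts $E$ with one leaf with access word $\epsilon$, and repeats these steps.

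1. Process $ua$ for every access word $u$, including those added during this step, and every input $a$. Call Resolve$(ua)$ if this has not been done before. If its result is "transient", *sift* $ua$ down to a leaf, starting where it was last left (at the root the first time). At an internal node $x$, ask $uav_x$, guessing the label of the preferred child. Move to the child for the true value and make it preferred. If that child is missing, create it as a leaf with access word $ua$.
2. Form a machine $G$ from the leaves of $E$ and the machines returned by Resolve. Its initial state is the leaf with access word $\epsilon$. Input $a$ leads from $C$ to the initial state of the machine Resolve$(u_Ca)$ if there is one, and otherwise to the leaf reached by $u_Ca$. Execute $\mathrm{restart}(\epsilon)$ and claim $G$. If the reply is OK, return $G$ minimized.
3. Otherwise let $a_1\cdots a_m$ be the word spent. Let $t$ be the largest index such that $G(a_1\cdots a_t)$ is a leaf. For $0\le i\le t$, let $u_i$ be the access word of $G(a_1\cdots a_i)$, and put $b_i=\lambda(q_0u_ia_{i+1}\cdots a_m)$. By binary search, asking for the values needed, find $i<t$ with $b_i\ne b_{i+1}$. Split the leaf of $u_{i+1}$ by the word $a_{i+2}\cdots a_m$ into two leaves with access words $u_ia_{i+1}$ and $u_{i+1}$, and prefer the latter.

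FewTraces replays Build on the prefix tree of $R$ and returns the result, if that is consistent with $R$. In all other cases it returns the prefix tree completed with self-loops, as the PTAP algorithm of [7] does.

### 5.3 Properties of the algorithms

**Theorem 2 (Consistency).** *OneTrace is consistent for the fragment problem, and FewTraces is consistent for the trace problem.*

*Proof.* Each returns either a machine whose consistency it has checked, or a machine that contains the training set by construction. ∎

The next four lemmas concern real plays against $M$. We first show that the locator stays small and that descents make few mistakes.

**Lemma 2.** *If all conversions are legal, the subtree at a locator node $x$ of level $\ell$ has at most $2(16\log n)^\ell|S_x|$ nodes.*

*Proof.* Put $m=|S_x|$. If $x$ is a test, let $m_y$ count the states $q\in S_x$ with $\lambda(qw_x)=y$. These numbers sum to $m$, and at least two are positive. The root of each of $U_y,V_y,W_y$ has been visited in at most $m_y$ distinct states, because these are states $q$ counted by $m_y$ or their images $qw_x$.

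At level 0 the leader is fixed, so each branch has at most one nonempty subtree. Induction on the tree bounds the size by $1+\sum_{m_y>0}(2m_y-1)\le2m-1$.

Let $\ell\ge1$, and assume the lemma for level $\ell-1$. Put
$$c=2(16\log n)^{\ell-1},\qquad d=4c\log n,\qquad\theta=B^\ell.$$
Then $|V_y|\le cm_y$. Moreover, if no branch of $x$ is full, or if $h$ is the leader, then
$$|V_h|\le1+\max_{y\ne h}|V_y|.\tag{1}$$
To see this, consider the last descent that added a node to $V_h$. At that time $h$ was not the leader. No branch was full then, since the leader never changes once a branch is full. So the leader at that time had a $V$-subtree at least as large as $V_h$, and (1) follows.

*Small nodes.* Call a node of level $\ell$ *small* if it is an anchor or has no full branch. We show that its subtree has at most $\varphi(m)=m+3cm\log m$ nodes, where $\varphi(0)=0$. This is clear for anchors.

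At a small test, all $W_y$ are empty and the roots of the $U_y$ are small. Choose $h$ with $m_h$ largest, and put $\mu=m-m_h\ge1$. By (1),
$$1+\sum_y|V_y|\le2+2c\mu\le3c\mu.$$
Since $m_y\le m/2$ for $y\ne h$, induction on the tree gives $\sum_y|U_y|\le\sum_y\varphi(m_y)\le\varphi(m)-3c\mu$. Adding the two estimates proves the bound.

If $|U_y|\le\theta$, then $U_y$ is empty or has a small root. Using $\log n\ge2$, we get
$$|U_y|+|V_y|\le\varphi(m_y)+cm_y\le dm_y\qquad\text{whenever }|U_y|\le\theta.\tag{2}$$
At the moment a branch becomes full, $|U_y|+|V_y|=\theta$. Hence every full branch satisfies $dm_y\ge\theta$.

*All nodes.* We show by induction on the tree that the size is at most
$$\psi(m)=\max(dm,\ 4dm-3\theta).$$
This function is increasing, and it equals $4dm-3\theta$ when $dm\ge\theta$. Small nodes satisfy the bound because $\varphi(m)\le dm$.

Otherwise let $h$ be the leader. Its branch is full and $W_h$ is empty. Any other branch grows only in $W_y$ once it is full. So by (2),
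$$|U_y|+|V_y|\le e_y:=\min(\theta,dm_y)\qquad(y\ne h).$$
Some $y\ne h$ has $m_y\ge1$, so $\sum_{y\ne h}e_y\ge2$. Thus (1) gives $1+|V_h|\le2\sum_{y\ne h}e_y$, and the size is at most
$$|U_h|+\sum_{y\ne h}(3e_y+|W_y|).$$
By induction, $|U_h|\le4dm_h-3\theta$. A full branch $y$ contributes at most $3\theta+(4dm_y-3\theta)$ to the sum, and any other branch at most $3dm_y$. The total is at most $4dm-3\theta$, as required.

Finally, $\psi(m)\le4dm=2(16\log n)^\ell m$. ∎

**Lemma 3.** *A descent in a locator with at most $B^{L+1}$ nodes makes at most $(L+1)(B+1)$ mistakes.*

*Proof.* Levels do not increase along a descent. Its nodes of level $\ell$ lie in a subtree with at most $B^{\ell+1}$ nodes. This is the whole locator if $\ell=L$, and otherwise a $V$-subtree in a branch that is not full.

Each move into a $W$-subtree at level $\ell$ leaves behind at least $B^\ell$ nodes: the full branch of the leader if $\ell\ge1$, and the test itself if $\ell=0$. These sets of nodes are disjoint. So at each level there are at most $B$ moves into $W$-subtrees, and at most one move into a $V$-subtree. ∎

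**Lemma 4.** *Suppose Walk is called $t$ times, with arbitrary changes of the current state between calls. Each call returns a machine isomorphic to $M_s$, where $s$ is the current state at its end. Together the calls spend at most $(kn+t)n^{1+o(1)}$ symbols and take time polynomial in $n,k,|O|,t$.*

*Proof.* We first check three invariants.

1. Every leaf $C$ has $Q_C\ne\emptyset$.
2. For every anchor $\alpha$, some $q\in S_\alpha$ lies in $Q_{p(\alpha)}$.
3. For every leaf $C$ and input $a$, some $q\in Q_C$ has $qa\in Q_{p(C,a)}$.

Invariant 1 holds initially. New pointers satisfy 2 and 3, because the set of the root is $Q$.

Consider step 3 of a round, and let $s\in S_\alpha$ be the state in which the claim was made. All earlier assertions were true. Thus $su\in Q_x$, and $su'\in Q_C$ if $u=u'a$.

- In case (a), $su$ lies in the set of the $y$-child, and $s$ or $su'$ is a witness for the moved pointer.
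- In case (b), the witness of invariant 2 gives the asserted value on $v_x$, while $s$ gives $y$. So the conversion is legal.
- In case (c), the witness of invariant 3 gives the asserted value on $av_x$, while $su'$ gives $y$. So both new leaves have nonempty sets.

*The tree $D$.* By invariant 1, $D$ has at most $n$ leaves. Each extension of $D$ raises the number of leaves by one. Hence $D$ has at most $n$ internal nodes, and at most $2n$ leaves are ever created. Every new word extends an old one by one letter, so $|v_x|<n$ for all $x$.

*The locator.* By Lemma 2, the locator with parameter $j$ can be discarded only if $j^{j^2}\le2n(16\log n)^j$. This forces $j=O(\sqrt{\log n/\log\log n})$. Hence the number $A$ of locator nodes ever created is at most $n^{1+o(1)}$. By Lemma 3, each descent makes at most $(j+1)(j^j+1)=n^{o(1)}$ mistakes, each spending fewer than $n$ symbols.

*The number of rounds.* Case (b) occurs at most $A$ times, and case (c) fewer than $n$ times. Regard the at most $2kn+A$ pointers ever created as tokens. Each occurrence of case (a) is a switch at $x$, since the true value contradicts the preferred child. By Lemma 1, it occurs at most $2(2kn+A)\log n+n$ times. So all calls terminate, after at most $kn^{1+o(1)}+t$ rounds in total. Each round takes polynomial time.

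*The cost of a round.* We show that $|u|\le n$ in step 3. Suppose $u=u'a$ with $|u'|\ge n$, and choose $z$ with $|z|<n$ and $sz=su'$. The words $z$, $za$ and $u'$ are shorter than $u$, so their assertions are true. The state $sz$ lies in both $Q_{H(z)}$ and $Q_{H(u')}$, which gives $H(z)=H(u')$. Then
$$su=sza\in Q_{H(za)}=Q_{H(u)},$$
a contradiction. So the claim in step 2 spends fewer than $2n$ symbols, and the whole round spends at most $n^{1+o(1)}$.

*The result.* If the reply is OK, then $su\in Q_{H(u)}$ for all $u$. So $su\mapsto H(u)$ is a well-defined map from $M_s$ onto the reachable part of $H$, preserving outputs and transitions. It is injective because $M$ has no two equivalent states. ∎

**Lemma 5.** *Let $M$ have $r$ transient states. Build returns a machine isomorphic to $M$ in polynomial time. The sample of its play has $O((kr+1)\log n)$ traces and total length at most $kn^{2+o(1)}$. If $r=0$, it has at most $1+\log n$ traces.*

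*Proof.* Consider Resolve$(u)$. By Lemma 4 we may identify $H$ with $M_s$, for some $s$ reachable from $q_0u$. If $q_0u$ is recurrent, it belongs to $X$ and is never deleted, so $M_{q_0u}$ is returned. Conversely, if $H_q$ is returned, then $q_0u$ is equivalent to the recurrent state $q$, and hence equal to it. So Resolve is correct.

Each iteration of its loop shrinks $X$, and each mistake there at least halves $X$. A call therefore contributes at most one trace for Walk, $\log n$ traces for the loop, and one trace for the last claim. The last arises only if $q_0u$ is transient. This gives the number of traces for $r=0$.

For $r\ge1$, Build maintains that each $q_0u_C$ is transient and belongs to $Q_C$, and that a word $z$ sifted to a node $x$ has $q_0z\in Q_x$. Step 1 clearly preserves this.

In step 3, $b_0$ is the output of $M$ on $a_1\cdots a_m$, and $b_t$ is the output of $G$ on that word. The latter follows from the invariant if $t=m$, and from the correctness of Resolve$(u_ta_{t+1})$ if $t<m$. Thus $b_0\ne b_t$, and the search succeeds. The words $u_ia_{i+1}$ and $u_{i+1}$ lead to transient states in the set of the same leaf, and the chosen suffix separates them. So step 3 preserves the invariant too.

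It follows that $E$ has at most $r$ leaves and at most $r$ internal nodes, and that step 3 runs fewer than $r$ times. Hence Build terminates with a machine equivalent to $M$.

Each new access word extends an old one by one letter, so access words are shorter than $r$. Every state of $G$ other than a leaf is equivalent to a state of $M$, so Moore's bound gives $m<n+r\le2n$. The words spent in steps 2 and 3 of Resolve are likewise shorter than $2n$. Thus every restart word, and every word spent outside Walk, has length $O(n)$.

There are at most $kr+1$ calls of Resolve. At most $kr$ words are sifted, and each wrong guess in sifting is a switch. By Lemma 1 these guesses contribute at most $2kr\log r+r$ traces. The remaining claims and the binary searches contribute $O(r\log n)$ traces. The total is $O((kr+1)\log n)$.

The bounds on length and time now follow from Lemma 4, applied to at most $kr+1$ calls. ∎

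We can now prove the identification results.

**Theorem 3 (Characteristic trace).** *Every strongly connected minimal Moore machine with at most $n$ states has a characteristic trace for OneTrace of length at most $kn^{2+o(1)}$.*

*Proof.* For each state $q$, let $\sigma_q$ be the transcript of a fresh call of Walk started in $q$. Choose $q^*$ with $\sigma_{q^*}$ greatest. Let $\tau$ be the trace from $q^*$ whose input consists of the words spent in that play, followed by $n$ arbitrary symbols. Lemma 4 bounds its length. The extra symbols ensure that the step limit of §5.4 does not interrupt a replay that agrees with a real play.

Let $R$ be a set of fragments of $M$ in one of which $\tau$ occurs. For each fragment fix a state that produces it. This assigns a true state to every position.

Consider a replay from a position with true state $q$. While its replies agree with $\sigma_q$, the true state of its position is the current state of the real play. Every visibly false assertion is then false, so
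$$\text{the next reply of the replay is at most the next reply in }\sigma_q.\tag{3}$$
Hence every completed replay has a transcript at most $\sigma_q\le\sigma_{q^*}$.

Now consider the replay from the start of an occurrence of $\tau$. The true state $q$ there may differ from $q^*$. Suppose that this replay, $\sigma_q$ and $\sigma_{q^*}$ agree so far, and let $\rho,\rho_q,\rho^*$ be their next replies.

If $\rho^*$ is a mistake, then $\tau$ makes that assertion visibly false, with the same true value. So $\rho^*\le\rho$, and this also holds if $\rho^*$ is OK. By (3), $\rho\le\rho_q$. By the choice of $q^*$, $\rho_q\le\rho^*$. The three replies are therefore equal.

By induction, this replay has transcript $\sigma_{q^*}$, and so this is the transcript that OneTrace selects. A transcript determines the returned machine. By Lemma 4, that machine is isomorphic to some $M_s$. Since $M$ is strongly connected, $M_s$ contains all its states and passes the consistency check. ∎

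**Theorem 4 (Characteristic sample).** *Every minimal Moore machine with at most $n$ states, $r$ of them transient, has a characteristic sample for FewTraces with $O((kr+1)\log n)$ traces and total length at most $kn^{2+o(1)}$. For a strongly connected machine, at most $1+\log n$ traces suffice.*

*Proof.* Take the sample of the play of Build, and extend one trace by $n$ symbols. If the sample is empty, take any trace of length $n$. Lemma 5 gives the size bounds.

Let $R$ be a set of traces of $M$ containing these as prefixes. Suppose the replay on $R$ has agreed with the real play so far. A true assertion cannot be visibly false. The first false assertion, if there is one, is visibly false by the definition of the sample. So the next replies agree as well.

The replay thus reproduces the real play, within the step limit. It returns a machine isomorphic to $M$, which passes the consistency check. ∎

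**Theorem 5 (Identification in the limit).** *Let $M$ be a minimal Moore machine.*

*(a) Given longer and longer initial parts of a sequence of traces of $M$ in which every input word appears, FewTraces eventually always returns $M$, up to isomorphism.*

*(b) Let $M$ be strongly connected. Run it from any state on an infinite input word that contains every finite word as a factor. Given longer and longer prefixes of this one run, OneTrace eventually always returns $M$, up to isomorphism and the initial state.*

*Proof.* Part (a) follows from Theorem 4.

For (b), take $q^*$ and $\tau$ from the proof of Theorem 3. Start with $z=\epsilon$. For each state $q$ in turn, append to $z$ a word leading from $qz$ to $q^*$, and then the input of $\tau$. The trace on the final word $z$ from any state contains $\tau$. Since $z$ occurs in the infinite input, Theorem 3 applies to all sufficiently long prefixes. ∎

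### 5.4 Complexity analysis

By Lemmas 4 and 5, there is an increasing polynomial $\kappa$ such that a real play of Build, or of one call of Walk, takes at most $\kappa(n+k+|O|)$ steps. The learners allow $\kappa(N+k+|O|)$ strategy steps per replay, where $N$ is the number of output symbols in $R$. In Theorems 3 and 4 we have $N\ge n$, so the limit has the property used there.

To answer a claim in a replay, it suffices to inspect the at most $N$ words $u$ for which $zu$ is a node. OneTrace performs $N$ replays and FewTraces performs one. Both therefore run in polynomial time on every training set.

Given $M$, the real reply to a claim is found by breadth-first search in the product of $M$ with the graph of the claim. So the trace of Theorem 3 and the sample of Theorem 4 are computable in deterministic polynomial time.

If running time is unrestricted, a single trace attains the order of the lower bound.

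**Theorem 6 (Unrestricted time).** *There is a computable consistent learner for which every strongly connected minimal machine with at most $n$ states has a characteristic trace of length $O(n^2(k\log n+\log|O|))$. For $k\ge2$ and $2\le|O|\le n$, the optimal worst-case length is therefore $\Theta(kn^2\log n)$.*

*Proof.* Replace Walk by the following majority strategy. For $\nu=1,2,4,\dots$, list all $\nu^{k\nu+1}|O|^\nu$ machines on the states $1,\dots,\nu$. While the list has two inequivalent members, choose a word $w$ of length less than $2\nu$ on which two members differ, and guess the most frequent output. Delete the members that disagree with the true value. After a mistake, also advance the initial state of each survivor by $w$.

When this loop ends, claim a survivor if there is one, and return it minimized if the reply is OK. In all other cases go on to the next $\nu$.

Once $\nu\ge|Q|$, a member equivalent to $M_s$ always survives. So the strategy stops with $\nu<2n$ and returns a copy of $M_s$. Each mistake in the loop at least halves the list. Summing over $\nu$ gives $O(n(k\log n+\log|O|))$ mistakes, each spending $O(n)$ symbols by Moore's bound.

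With a sufficiently large computable step limit, the proof of Theorem 3 applies unchanged. The lower bound is Theorem 1(b). ∎

## 6 Conclusion & Future Work

Up to a constant factor, the worst-case number of traces needed to identify a Moore machine with $k\ge2$ inputs is $(kr+1)\log n$, where $r$ counts the transient states. A strongly connected machine can be recovered, up to its initial state, from one trace placed anywhere in the data. Polynomial-time learners achieve both results with total length within a factor $n^{o(1)}$ of the optimum.

Three questions remain. (1) Can a polynomial-time learner use a single trace of length $O(kn^2\log n)$? (2) Can one learner succeed both on samples as small as ours and on all the characteristic samples of [7]? We do not claim this for FewTraces. (3) How well do the algorithms, which we have not implemented, generalize from data that contain no characteristic sample?
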